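# Minimax-Optimal Posterior Sampling for Revenue Management under Time-varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the episodic revenue management problem of Shimizu, Honda, Ito and Nakadai (2024), with $S$ seasons, $T$ periods per season, $K$ prices and $n_0$ units of inventory. Their Bayesian regret bound is $O(S\sqrt T+T\sqrt{SK\log K})$, and they ask whether the term linear in $S$ can be avoided. We show that it can, and we determine the optimal regret up to a universal constant. For prices and demands in $[0,1]$ and $n_0\ge1$, it is of order $\min\{\bar nS,\sqrt{\bar nTKS}\}$, where $\bar n=\min\{n_0,T\}$. The upper bound is attained by an algorithm that samples both the demand parameter and the latent demand shocks from their posteriors. It holds for every prior, even when only sales are observed. The same bound holds relative to any known-demand policy used in place of dynamic programming. The minimax regret without a prior has the same order.

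## 1 Introduction and Motivation

Airlines and hotels sell a fixed stock before a deadline, and the response to a price changes as the deadline approaches. Such demand can be learned when the season repeats. Shimizu et al. (2024) formalized this problem and proposed TS-episodic, which combines posterior sampling with a linear program (LP). For demand at most $\bar d$, prices at most $p_M$ and $S\ge4K$, their main theorem bounds its Bayesian regret by

$$p_M\bar d\left(S\sqrt T+54\,T\sqrt{SK\log K}\right).\tag{1}$$

The first term does not vanish per season, and neither term reflects the size of the inventory. They leave two questions open. The first is whether some algorithm avoids the linear term. The second is whether their heuristic TS-dynamic competes with TS-dynamic\*, the policy that knows the demand and re-solves the LP in every period.

### 1.1 Our Contributions

We propose TS-coupled, which runs a known-demand policy in a simulated season and ties the simulated demand to the real demand through a resampled shock.

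- **Upper bound.** Theorem 1 removes the linear term and the logarithm from (1). For $n_0\ge\bar d$, it also replaces $T$ by $\sqrt{T\min\{T,n_0/\bar d\}}$. It allows censored observations and unbounded demand.
- **Optimality.** Theorem 2 gives a matching lower bound for all $S,T,n_0,\bar d$ and $K\ge2$, in the worst case over price sets. Corollary 2 shows that the rate is the same without a prior.
- **Arbitrary planning methods.** The upper bound holds relative to whichever known-demand policy is used. In particular, TS-coupled competes with TS-dynamic\* while solving only LPs.

This answers the first question. It also achieves the goal of the second, although with a different algorithm from TS-dynamic.

### 1.2 Literature Review and Distinctions

The closest later result is Theorem 3.1 of Cheung and Li (2025). It gives high-probability sublinear regret against the optimal dynamic policy for episodic allocation with contexts and binary outcomes. Goo and Hong (2026) analyze posterior sampling in tabular Markov decision processes under arbitrary priors, which covers our problem when demand is integer-valued. The table specializes these results to demand in $\{0,1\}$, $p_M=1$, $1\le n_0\le T$ and large $S$.

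| Work | Upper bound | Lower bound for this problem |
|---|---|---|
| Shimizu et al. (2024) | $O(S\sqrt T+T\sqrt{KS\log K})$ | $\Omega(n_0\sqrt{KS})$ |
| Goo and Hong (2026) | $\tilde O(\sqrt{n_0T^3KS})$ | – |
| Cheung and Li (2025) | $\tilde O(T\sqrt{KS})$ | – |
| This paper | $44\sqrt{n_0TKS}$ | $\Omega(\sqrt{n_0TKS})$ |

Agarwal et al. (2023) obtain $\tilde O(\sqrt S)$ regret for monotone stochastic problems, including quantity-based revenue management with censoring, and allow approximate planners. Their bound grows with the support size and is proportional to both the number of random variables and the maximal total revenue. Zhang et al. (2026) study pricing with censored demand when the inventory is given anew in each round.

We use several existing ideas. Exchanging the sampled and true parameters is the method of Russo and Van Roy (2014). Bubeck and Liu (2013) combined it with the confidence widths of Audibert and Bubeck (2010) to remove the logarithm for ordinary bandits. Bubeck and Sellke (2020) proved first-order bounds for posterior sampling, with logarithmic factors in the semi-bandit case. Feeding surrogate inputs to a fixed algorithm is familiar in mechanism design (Hartline and Lucier, 2010); see also Dütting and Kesselheim (2019) on inaccurate priors. Posterior sampling of latent noise appears in counterfactual policy evaluation (Buesing et al., 2019). Our new steps are to use this sampling to preserve the exact law of a policy's trajectory, and to prove the variance-sensitive, logarithm-free estimate in Lemma 4.

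## 2 Problem Setting

### 2.1 Revenue Management Process

Write $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. Season $s\in[S]$ starts with inventory $n_{0;s}=n_0>0$. Period $t\in[T]$ proceeds as follows.

1. The seller picks an index $k(t;s)$. It denotes one of the prices $p_1\le\dots\le p_K=p_M$ or a shut-off price, at which demand and revenue are zero.
2. A fresh demand $D_{t;s}\ge0$ is drawn from $\mathcal D_{t,k(t;s)}(\theta)$.
3. The seller sells $\tilde D_{t;s}=D_{t;s}\wedge n_{t-1;s}$ units at the chosen price, leaving $n_{t;s}=n_{t-1;s}-\tilde D_{t;s}$.

Under *full feedback*, the model of Shimizu et al., the seller observes $D_{t;s}$. Under *sales feedback*, the seller observes only $\tilde D_{t;s}$.

The unknown parameter $\theta$ has an arbitrary prior $f$ on a standard Borel space, and all maps are assumed measurable. Let $H_0^s$ contain everything the seller has observed or drawn before season $s$. The seller's own draws do not affect the posterior once the prices and observations are given.

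Let $G_{t,k}(u;\theta)$ be the probability that demand exceeds $u$, and define

$$q_{t,k}(v;\theta)=\inf\{u\ge0:G_{t,k}(u;\theta)\le v\},\qquad v\in(0,1).$$

By right-continuity,

$$q_{t,k}(v;\theta)>u\iff v<G_{t,k}(u;\theta).\tag{2}$$

We may therefore write $D_{t;s}=q_{t,k(t;s)}(U_{t;s};\theta)$. Here the unobserved *shocks* $U_{t;s}$ are uniform on $(0,1)$ and independent of each other and of $\theta$.

A *planner* $\sigma$ assigns to each $\theta$ a one-season policy $\sigma(\theta)$. This policy may randomize and may use the earlier prices and demands of the season. Its expected revenue under $\theta$ is $\mathrm{Rev}^\sigma(T,\theta)$.

**Example 1 (Dynamic programming).** The planner $\pi^*$ returns an optimal policy, whose revenue is $\mathrm{Rev}^*(T,\theta)$. For integer inventory and integer demand at most $\bar d$, it takes $O(TKn_0\bar d)$ operations.

**Example 2 (Linear programming).** Let $\lambda_{t,k}(\theta)$ be the mean demand. The static LP planner maximizes $\sum_{t,k}p_k\lambda_{t,k}x_{t,k}$ over $x\ge0$, subject to $\sum_{t,k}\lambda_{t,k}x_{t,k}\le n_0$ and $\sum_kx_{t,k}\le1$. It offers $p_k$ in period $t$ with probability $x_{t,k}$, independently across periods. The planner TS-dynamic\* re-solves this LP in each period for the remaining time and inventory.

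### 2.2 Proposed Algorithm

**Algorithm 1: TS-coupled with planner $\sigma$.** For $s=1,\dots,S$:

1. Draw $\theta_s\sim f(\cdot\mid H_0^s)$. Start a virtual season with inventory $n'_{0;s}=n_0$.
2. For $t=1,\dots,T$:
   - (a) Let $\sigma(\theta_s)$ choose $k=k(t;s)$ from the virtual history. Offer this price in the real season and receive the observation.
   - (b) Draw $U'_{t;s}$ from the current posterior of the shock $U_{t;s}$.
   - (c) Add the demand $D'_{t;s}=q_{t,k}(U'_{t;s};\theta_s)$ to the virtual history. Set $\tilde D'_{t;s}=D'_{t;s}\wedge n'_{t-1;s}$ and $n'_{t;s}=n'_{t-1;s}-\tilde D'_{t;s}$.

Step (b) needs one sample $\tilde\theta$ from the current posterior of $\theta$. Put $G=G_{t,k}(\cdot\,;\tilde\theta)$, with $G(0-)=1$. If the demand $D$ was observed exactly, draw $U'$ uniformly from $[G(D),G(D-)]$, which may be a single point. If only $D\ge n$ is known, draw it uniformly from $[0,G(n-)]$. The algorithm has no tuning parameter and does not need to know $S$.

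## 3 Regret Analysis

**Definition 1.** Let $\mathrm{Rev}^\pi(T,S,\theta)$ be the expected revenue of an algorithm $\pi$ over $S$ seasons. Define

$$\begin{aligned}
\mathrm{Regret}(T,S,\theta,\pi)&=S\,\mathrm{Rev}^*(T,\theta)-\mathrm{Rev}^\pi(T,S,\theta),\\
\mathrm{BRegret}^\sigma(T,S,f,\pi)&=\mathbb E_{\theta\sim f}\left[S\,\mathrm{Rev}^\sigma(T,\theta)-\mathrm{Rev}^\pi(T,S,\theta)\right].
\end{aligned}$$

The Bayesian regret $\mathrm{BRegret}$ is the case $\sigma=\pi^*$.

For demand in $[0,\bar d]$, put

$$d_0=\bar d\wedge n_0,\qquad \bar n=n_0\wedge T\bar d,\qquad \Psi=p_M\min\left\{\bar nS,\ \sqrt{d_0\bar nTKS}\right\}.$$

Thus $d_0$ and $\bar n$ are the largest possible sales in a period and in a season.

**Theorem 1.** *Let $\Lambda(u)=\mathbb E_\theta\sum_t\max_kG_{t,k}(u;\theta)$. For every demand model, prior $f$ and planner $\sigma$, under either form of feedback, TS-coupled satisfies*

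$$\mathrm{BRegret}^\sigma(T,S,f,\pi)\le22\,p_M\sqrt{TKS}\int_0^{n_0}\sqrt{\frac{n_0}{u}\wedge\Lambda(u)}\;du.\tag{3}$$

*In particular, if demand lies in $[0,\bar d]$, then*

$$\mathrm{BRegret}^\sigma(T,S,f,\pi)\le\min\left\{44\,\Psi,\ 22\,p_M\bar d\,T\sqrt{KS}\right\}.\tag{4}$$

With $\sigma=\pi^*$, these are bounds on the Bayesian regret. For every $K\ge2$, (4) is smaller than the second term of (1) alone. Bound (3) also covers the Poisson examples of Shimizu et al., to which (1) does not apply.

**Corollary 1.** *For demand in $[0,\bar d]$ and full feedback, the original TS-episodic has Bayesian regret at most $\frac12p_MS\sqrt{\bar d\,\bar n}+44\Psi$.*

**Corollary 2.** *Let $\theta$ range over all families of demand distributions on $[0,\bar d]$, where $\bar d<\infty$. Under either form of feedback,*

$$\inf_\pi\sup_\theta\mathrm{Regret}(T,S,\theta,\pi)\le44\Psi.$$

**Key Points in the Proof of Theorem 1.** The virtual season has exactly the law of a season run by a seller who knows the demand. Its revenue exceeds the real revenue by at most $p_M$ times the total discrepancy between the two demands, truncated at the smaller inventory. This truncation makes censoring harmless.

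We then split demand into the indicators $\mathbf 1(D>u)$. At level $u$, each period–price pair contributes the square root of its expected number of sales larger than $u$. A season contains at most $n_0/u$ such sales, which gives the dependence on inventory. To avoid logarithms, the analysis uses confidence widths that grow with the time since the last observation. Appendices A and B give the proofs.

**Theorem 2.** *Let $K\ge2$ and $m=\lfloor n_0/d_0\rfloor\wedge T$. Suppose that $0<p_M\le2p_1$, and that*

$$m=T\qquad\text{or}\qquad \frac{p_M}{p_1}\le1+\frac{e^{m/2}}{4\sqrt S}.\tag{5}$$

*There is a prior $f_0$ on models with demand in $\{0,d_0\}$ such that every algorithm, even under full feedback, satisfies*

$$\mathrm{BRegret}(T,S,f_0,\pi)\ge2^{-10}\,\Psi.$$

For all values of the other parameters, some set of $K$ distinct prices meets these conditions. Hence the minimax regret over price sets and demand models is $\Theta(\Psi)$, with or without a prior. If $m\ge\log(16S)$, every price set in $[p_M/2,p_M]$ qualifies.

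**Remark 1.** Theorem 2 of Shimizu et al. is stated as $\Omega(T\sqrt{SK})$, while its proof yields $\Omega(m\sqrt{SK})$. Our results show that, once $S\ge TK/m$, the correct order is the geometric mean of these two.

**Key Points in the Proof of Theorem 2.** We spread the demand over all $T$ periods, with sale probabilities of order $m/T$. Each period hides a slightly better price, as in the bandit lower bound of Auer et al. (2002). Stock-outs are possible, so we must also check that the opportunity cost of inventory does not cancel that price's advantage. Appendix C gives the proof.

## 4 Conclusion

We determined the minimax regret of single-item episodic revenue management up to a universal constant. Posterior sampling of the parameter and the shocks attains it in Bayesian regret, and censoring does not change its order.

Our analysis assumes exact posterior samples, and Corollary 2 does not supply an efficient prior-free algorithm. The analysis of TS-dynamic itself remains open. Appendix D treats multiple items under additional assumptions.

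## References

- A. Agarwal, R. Ghuge, V. Nagarajan and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427, 2023 (revised version).
- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.
- S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- L. Buesing et al. Woulda, coulda, shoulda: Counterfactually-guided policy search. *ICLR*, 2019.
- W. C. Cheung and Z. Li. Episodic contextual bandits with knapsacks under conversion models. arXiv:2507.06859, 2025.
- P. Dütting and T. Kesselheim. Posted pricing and prophet inequalities with inaccurate priors. *EC*, 2019.
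- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- J. Hartline and B. Lucier. Bayesian algorithmic mechanism design. *STOC*, 2010.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *JACM*, 2002.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- K. Shimizu, J. Honda, S. Ito and S. Nakadai. Learning with posterior sampling for revenue management under time-varying demand. *IJCAI*, 2024. arXiv:2405.04910.
- M. Zhang, Y. Wang and H. Luo. Optimal nonparametric dynamic pricing with censored demand and adversarial inventory. arXiv:2609.32949, 2026.

## Appendix A: Lemmas for Theorem 1

Let $\mathcal F_{t;s}$ contain everything the seller has observed or drawn up to and including the choice of $k(t;s)$. Put $c_{t;s}=n_{t-1;s}\wedge n'_{t-1;s}$, and define the discrepancy

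$$e_{t;s}=\left|D'_{t;s}\wedge c_{t;s}-D_{t;s}\wedge c_{t;s}\right|.$$

Expectations include the randomness of $\theta$ unless stated otherwise.

### A.1 Coupling and Lost Sales Analysis

**Lemma 1.** *(i) Given $(H_0^s,\theta_s)$, the virtual season is distributed as a season of $\sigma(\theta_s)$ under parameter $\theta_s$. (ii) With $k=k(t;s)$,*

$$\mathbb E\,e_{t;s}=\mathbb E\int_0^{c_{t;s}}\left|G_{t,k}(u;\theta_s)-G_{t,k}(u;\theta)\right|du.$$

*Proof.* Drop the indices. Let $Z$ be any function of $\mathcal F_{t;s}$ and the observation of period $t$. By step (b),

$$(Z,U')\ \overset{d}{=}\ (Z,U).\tag{6}$$

The shock $U$ is uniform and independent of $(\theta,\mathcal F_{t;s})$. Hence $U'$ is uniform and independent of $\mathcal F_{t;s}$. Given $\mathcal F_{t;s}$, the virtual demand therefore has law $\mathcal D_{t,k}(\theta_s)$. Since $\mathcal F_{t;s}$ contains $H_0^s$, $\theta_s$ and the virtual past, (i) follows by induction on $t$.

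Since $c\le n_{t-1;s}$, the value $D\wedge c$ is known under either feedback. Applying (6) to $Z=(\theta_s,k,c,D\wedge c)$ gives

$$\mathbb E\,e_{t;s}=\mathbb E\left|q(U;\theta_s)\wedge c-q(U;\theta)\wedge c\right|.$$

By (2), the absolute value equals

$$\int_0^c\left|\mathbf 1(U<G(u;\theta_s))-\mathbf 1(U<G(u;\theta))\right|du.$$

Averaging over $U$ given $(\theta,\mathcal F_{t;s})$ proves (ii). ∎

**Lemma 2.** *For any two demand sequences served from the same initial inventory,*

$$\sum_t(\tilde D'_t-\tilde D_t)^+\le\sum_te_t\le\sum_t|D'_t-D_t|.$$

*Proof.* The second inequality is immediate. For the first, let $\tau$ be the first period with $\max\{D_\tau,D'_\tau\}\ge c_\tau$. Before $\tau$, sales equal demands and $e_t=|D'_t-D_t|$. This proves the claim if there is no such period.

Otherwise, put

$$\alpha=\sum_{t<\tau}(D'_t-D_t)^+,\qquad \beta=\sum_{t<\tau}(D_t-D'_t)^+.$$

Then $n'_{\tau-1}-c_\tau=(\beta-\alpha)^+\le\beta$. By the choice of $\tau$,

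$$\tilde D'_\tau\wedge\tilde D_\tau=D'_\tau\wedge D_\tau\wedge c_\tau=c_\tau-e_\tau.$$

Consequently,

$$\sum_{t\ge\tau}(\tilde D'_t-\tilde D_t)^+=\sum_{t\ge\tau}\left(\tilde D'_t-\tilde D'_t\wedge\tilde D_t\right)\le n'_{\tau-1}-(c_\tau-e_\tau)\le\beta+e_\tau.$$

The earlier periods contribute $\alpha$, and $\alpha+\beta=\sum_{t<\tau}e_t$. ∎

### A.2 Concentration Bounds

Fix $\varepsilon\in(0,1]$. Let $Y_j$ be the sum of the first $j$ terms of an i.i.d. Bernoulli$(g)$ sequence. Set $\hat g_0=b_0=0$, and for $j\ge1$ set

$$\hat g_j=Y_j/j,\qquad b_j=\varepsilon^{-1/2}Y_j^{1/4}/j.$$

For $j\ge0$ and $\gamma\in[0,1]$, define

$$w_j=\left(|g-\hat g_j|+b_j-\varepsilon g\right)^+,\qquad z_j(\gamma)=\left(|\gamma-\hat g_j|-b_j-\varepsilon\gamma\right)^+.$$

**Lemma 3.** *We have $\sum_{j\ge0}\mathbb E\,w_j\le11/\varepsilon$ and $\sum_{j\ge0}\mathbb E\,z_j(g)^2\le7g$.*

*Proof.* Both sums vanish if $g=0$, so let $g>0$. For $j\ge1$, write $Y=Y_j$ and $y=gj$. We use

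$$\mathrm{Var}(Y)\le y,\qquad \mathbb E(Y-y)^4\le y+3y^2.$$

We also use $\sum_{j\ge1}\phi(aj)\le a^{-1}\int_0^\infty\phi$ for $a>0$ and nonincreasing $\phi\ge0$.

*First sum.* Put $v=\varepsilon^2y$ and

$$\xi=\frac{|Y-y|+\varepsilon^{-1/2}Y^{1/4}}{\varepsilon y},\qquad\text{so that}\qquad w_j=\varepsilon g(\xi-1)^+.$$

Jensen's inequality gives $\mathbb E\xi\le v^{-1/2}+v^{-3/4}$. If $v>2$, then $y\ge1$, and Minkowski's inequality gives

$$\|\xi\|_4\le\sqrt2\,v^{-1/2}+v^{-3/4}\le(1+\sqrt2)v^{-1/2}.$$

Since $(\xi-1)^+\le\xi^4/9$, we obtain $\mathbb Ew_j\le\varepsilon g\,\phi(\varepsilon^2gj)$, where

$$\phi(v)=\begin{cases}v^{-1/2}+v^{-3/4},&v\le2,\\4v^{-2},&v>2.\end{cases}$$

This function is nonincreasing, with integral $2\sqrt2+4\cdot2^{1/4}+2<10$. The terms with $j\ge1$ thus sum to at most $10/\varepsilon$. Also $w_0\le1\le1/\varepsilon$.

*Second sum.* We have $z_j(g)=gZ/y$, where

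$$Z=\left(|Y-y|-\varepsilon y-\varepsilon^{-1/2}Y^{1/4}\right)^+.$$

Suppose first that $y\le1$. Then $Z\le y$ if $Y=0$, and $Z\le Y-1$ otherwise. Hence

$$\mathbb EZ^2\le y^2+\mathbb E[Y(Y-1)]\le2y^2.$$

Now suppose that $y>1$. On $\{Y<y/16\}$ we have $Z\le y$. By the Chernoff bound, this event has probability at most $e^{-(15/16)^2y/2}\le e^{-2y/5}$. On its complement,

$$Z\le(|Y-y|-\kappa)^+\le\frac{(Y-y)^2}{4\kappa},\qquad \kappa=\varepsilon y+\tfrac12\varepsilon^{-1/2}y^{1/4}.$$

It follows that $\mathbb EZ^2/y^2\le e^{-2y/5}+1/(4\kappa^2)$. Thus $\mathbb Ez_j(g)^2\le g^2\psi(gj)$, where

$$\psi(y)=\begin{cases}2,&y\le1,\\ e^{-2y/5}+\min\{\varepsilon y^{-1/2},(2\varepsilon y)^{-2}\},&y>1.\end{cases}$$

This function is nonincreasing. Splitting the integral of the minimum at $y=\varepsilon^{-2}$ gives

$$\int_0^\infty\psi\le2+\tfrac52e^{-2/5}+2+\tfrac14<6.$$

The terms with $j\ge1$ therefore sum to at most $6g$. Finally, $z_0(g)^2\le g$. ∎

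### A.3 Cumulative Error of Posterior Samples

**Lemma 4.** *Fix $t$, functions $g,h$ of the parameter with values in $[0,1]$, and events $A_s\in\mathcal F_{t;s}$. Suppose that, for every $s$:*

- *(a) $\mathbb P(A_s\mid H_0^s,\theta_s)\le h(\theta_s)$;*
- *(b) on $A_s$, period $t$ reveals a bit that is Bernoulli$(g(\theta))$ given $(\theta,\mathcal F_{t;s})$.*

*Then*

$$\mathbb E\sum_s\mathbf 1(A_s)\,|g(\theta_s)-g(\theta)|\le15\sqrt M,\qquad M=S\,\mathbb E[h(\theta)g(\theta)]+\mathbb E\sum_s\mathbf 1(A_s)g(\theta).$$

*Proof.* Given $H_0^s$, the parameters $\theta_s$ and $\theta$ have the same law. Together with (a), this gives, for every $\Phi\ge0$,

$$\mathbb E[\mathbf 1(A_s)\Phi(\theta_s,H_0^s)]\le\mathbb E[h(\theta)\Phi(\theta,H_0^s)].\tag{7}$$

In particular,

$$\mathbb E\sum_s\mathbf 1(A_s)\big(g(\theta_s)+g(\theta)\big)\le M.\tag{8}$$

This proves the lemma if $M\le4$. Otherwise, set $\varepsilon=2/\sqrt M$.

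List the bits from (b) in order, and extend the list after season $S$ with fresh Bernoulli$(g(\theta))$ bits. Each $A_s$ is determined before its bit is drawn, so the list is i.i.d. given $\theta$. Define $w_j$ and $z_j$ from this list.

Let $N_s=\sum_{r<s}\mathbf 1(A_r)$, and define the waiting time

$$a_s=s-\max\big(\{0\}\cup\{r<s:A_r\text{ occurs}\}\big).$$

The quantities $N_s$ and $a_s$ and the function $z_{N_s}(\cdot)$ are determined by $H_0^s$. The triangle inequality through $\hat g_{N_s}$ gives

$$|g(\theta_s)-g(\theta)|\le\varepsilon\big(g(\theta_s)+g(\theta)\big)+w_{N_s}+\frac{a_s}{\varepsilon S}+\left(z_{N_s}(g(\theta_s))-\frac{a_s}{\varepsilon S}\right)^+.$$

Multiply by $\mathbf 1(A_s)$, sum over $s$ and take expectations. We bound the four terms in turn.

The first contributes at most $\varepsilon M$, by (8).

The counts $N_s$ are distinct over the seasons in which $A_s$ occurs. By Lemma 3, applied given $\theta$, the second term contributes at most $11/\varepsilon$.

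The sum $\sum_s\mathbf 1(A_s)a_s$ telescopes to at most $S$, so the third contributes at most $1/\varepsilon$.

For the fourth, the pairs $(N_s,a_s)$ are distinct over all $s\in[S]$. Moreover, $\sum_{a\ge1}(z-a/(\varepsilon S))^+\le\varepsilon Sz^2/2$ for $z\ge0$. By (7) and Lemma 3, its contribution is at most

$$\begin{aligned}
\mathbb E\left[h(\theta)\sum_{j\ge0}\sum_{a\ge1}\left(z_j(g(\theta))-\frac a{\varepsilon S}\right)^+\right]
&\le\frac{\varepsilon S}2\,\mathbb E\left[h(\theta)\sum_{j\ge0}z_j(g(\theta))^2\right]\\
&\le\frac72\,\varepsilon S\,\mathbb E[h(\theta)g(\theta)]\le\frac72\,\varepsilon M.
\end{aligned}$$

The total is at most $\frac92\varepsilon M+12/\varepsilon=15\sqrt M$. ∎

## Appendix B: Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* By Lemma 1(i), the expected virtual revenue in season $s$ is $\mathbb E\,\mathrm{Rev}^\sigma(T,\theta_s)=\mathbb E\,\mathrm{Rev}^\sigma(T,\theta)$. The real and virtual seasons use the same prices. Lemmas 2 and 1(ii) therefore give

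$$\mathrm{BRegret}^\sigma\le p_M\int_0^{n_0}\sum_{t\in[T]}\sum_{k\in[K]}\mathbb E\sum_s\mathbf 1(A_s^{t,k,u})\left|G_{t,k}(u;\theta_s)-G_{t,k}(u;\theta)\right|du,\tag{9}$$

where $A_s^{t,k,u}=\{k(t;s)=k,\ c_{t;s}>u\}$.

Fix $t,k,u$ and take $g=G_{t,k}(u;\cdot)$. Let $h_{t,k,u}(\vartheta)$ be the probability that $\sigma(\vartheta)$, run under $\vartheta$, begins period $t$ with inventory above $u$ and chooses $k$. Condition (a) of Lemma 4 follows from Lemma 1(i). Condition (b) holds for the bit $\mathbf 1(D_{t;s}>u)$, which equals $\mathbf 1(\tilde D_{t;s}>u)$ on $A_s^{t,k,u}$. Let $M_{t,k}(u)$ be the resulting value of $M$.

The quantity $\mathbb E\sum_{t,k}h_{t,k,u}(\theta)G_{t,k}(u;\theta)$ is the expected number of periods in which $\sigma(\theta)$ sells more than $u$. Likewise, $\mathbb E\sum_{t,k}\mathbf 1(A_s^{t,k,u})G_{t,k}(u;\theta)$ is at most the expected number of such periods in real season $s$. Under any policy, this number is at most $n_0/u$, and its expectation is at most $\Lambda(u)$. Hence

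$$\sum_{t,k}M_{t,k}(u)\le2S\left(\frac{n_0}u\wedge\Lambda(u)\right).$$

By Lemma 4 and the Cauchy–Schwarz inequality, the integrand in (9) is at most

$$15\sqrt{2TKS\left(\frac{n_0}u\wedge\Lambda(u)\right)}.$$

Since $15\sqrt2<22$, this proves (3).

For bounded demand, $\Lambda(u)\le T\,\mathbf 1(u<\bar d)$. The integral in (3) is then at most

$$\min\{2\sqrt{n_0d_0},\ d_0\sqrt T\}\le\min\{2\sqrt{d_0\bar n},\ \bar d\sqrt T\}.$$

Together with $\mathrm{Rev}^\sigma\le p_M\bar n$, this gives (4). ∎

*Proof of Corollary 1.* The static LP planner ignores the demands within a season. With this planner, TS-coupled therefore has the same price process as TS-episodic.

Fix $\theta$, and let $X$ be the planner's total demand in a season. It is a sum of independent variables in $[0,\bar d]$ with $\mathbb EX\le\bar n$, so $\mathrm{Var}(X)\le\bar d\bar n$. The planner's revenue falls short of the LP value by at most

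$$p_M\mathbb E(X-n_0)^+\le\tfrac12p_M\mathbb E|X-\mathbb EX|\le\tfrac12p_M\sqrt{\bar d\bar n}.$$

The LP value is at least $\mathrm{Rev}^*(T,\theta)$ (Shimizu et al., 2024, Lemma 14). Summing over seasons and adding (4) proves the claim. ∎

*Proof of Corollary 2.* It suffices to treat sales feedback. Let $\delta=n_0/L$ for a positive integer $L$, and let $\Psi_\delta$ be $\Psi$ with $\bar d+\delta$ in place of $\bar d$.

First consider models whose demands are multiples of $\delta$ in $[0,\bar d+\delta]$. There are finitely many deterministic algorithms, and their mixtures form a compact simplex. Bayesian regret is bilinear in a mixture and a finitely supported prior. By the minimax theorem and (4), some mixture has regret at most $44\Psi_\delta$ on all these models.

For general $\theta$, round demand up to the grid, and call the resulting model $\theta^\delta$. Run the mixture on the rounded process. Its inventory $n^\delta$ is a grid point that never exceeds the real inventory $n$. Its sales can thus be computed from the real sales, because

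$$\lceil D\rceil_\delta\wedge n^\delta=\lceil D\wedge n\rceil_\delta\wedge n^\delta.$$

By Lemma 2, real and rounded revenues differ by at most $p_MT\delta$ per season.

A seller in model $\theta^\delta$ who knows $\theta$ can draw an unrounded demand from its conditional law and follow $\pi^*(\theta)$. Lemma 2 then gives $\mathrm{Rev}^*(T,\theta)\le\mathrm{Rev}^*(T,\theta^\delta)+p_MT\delta$.

The regret is therefore at most $44\Psi_\delta+2p_MST\delta$ for every $\theta$. Letting $L\to\infty$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

**Construction.** Put

$$\rho=\frac m{32T},\qquad\varepsilon=\min\left\{1,\sqrt{\frac{TK}{2mS}}\right\}\ge\frac1{\sqrt S}.$$

Let $\theta=(k^*_1,\dots,k^*_T)$ be uniform on $[K]^T$. At price $p_k$ in period $t$, demand is $d_0$ with probability

$$g_{t,k}=\rho\,\frac{p_1}{p_k}\left(1+\varepsilon\mathbf 1(k=k^*_t)\right)\le2\rho,$$

and is zero otherwise.

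The number of positive demands in season $s$ is at most $W_s=\sum_t\mathbf 1(U_{t;s}<2\rho)$, which is binomial with mean $m/16$. The Markov and Chernoff inequalities give

$$\eta:=\mathbb P(W_s\ge m/2)\le\min\{1/8,(e/8)^{m/2}\}\le\min\{1/8,e^{-m/2}\}.$$

On $\{W_s<m/2\}$, the inventory stays at least $n^\circ=d_0(\lfloor m/2\rfloor+1)$ throughout the season.

**Cost of a wrong price.** Fix $\theta$. Let $V_t(n)$ and $Q_t(n,k)$ be the optimal value and action-value functions. Telescoping the Bellman equation gives

$$\mathrm{Regret}=\sum_{s,t}\mathbb E\left[V_t(n_{t-1;s})-Q_t(n_{t-1;s},k(t;s))\mid\theta\right],\tag{10}$$

and every difference inside the expectation is nonnegative.

For an inventory $n\ge n^\circ$ reachable at the start of period $t$, set

$$\omega=\frac{V_{t+1}(n)-V_{t+1}(n-d_0)}{d_0}.$$

A seller with either of these two inventories can copy the prices of the optimal policy for the other. The smaller inventory then sells no more in any period, and at most $d_0$ less in total. Sales differ only if more than $\lfloor m/2\rfloor$ positive demands remain. Hence $0\le\omega\le p_M\eta\le p_1/4$.

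If $m=T$, both inventories cover all remaining demand, so $\omega=0$. In either case of (5), it follows that

$$\omega\left(\frac1{p_1}-\frac1{p_M}\right)\le\frac1{4\sqrt S}\le\frac\varepsilon4.$$

For $k\in[K]$,

$$Q_t(n,k)=V_{t+1}(n)+d_0\rho p_1\left(1+\varepsilon\mathbf 1(k=k^*_t)\right)\left(1-\frac\omega{p_k}\right).$$

Therefore, for $k\ne k^*_t$,

$$V_t(n)-Q_t(n,k)\ge d_0\rho p_1\left[\varepsilon\left(1-\frac\omega{p_1}\right)-\omega\left(\frac1{p_1}-\frac1{p_M}\right)\right]\ge\frac{d_0\rho p_1\varepsilon}2.$$

The shut-off price loses at least $\frac34d_0\rho p_1$, so it obeys the same final bound. By (10),

$$\mathrm{BRegret}\ge\frac{d_0\rho p_1\varepsilon}2\sum_{s,t}\left(\frac78-\mathbb P(k(t;s)=k^*_t)\right).\tag{11}$$

**Probability of the right price.** Fix $t$ and the other coordinates of $\theta$. Let $\mathbb P_k$ be the law of the seller's history when $k^*_t=k$. Let $\mathbb P_0$ be its law when no price receives the factor $1+\varepsilon$ in period $t$. Put $N_k=\sum_s\mathbf 1(k(t;s)=k)$.

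The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. The chain rule for divergence (Lattimore and Szepesvári, 2020, Lemma 15.1) thus gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_k)=\mathbb E_0[N_k]\;\mathrm{kl}\!\left(\frac{\rho p_1}{p_k},(1+\varepsilon)\frac{\rho p_1}{p_k}\right)\le2\rho\varepsilon^2\,\mathbb E_0N_k.$$

By Pinsker's inequality, Jensen's inequality and $\sum_kN_k\le S$,

$$\frac1K\sum_k\frac{\mathbb E_kN_k}S\le\frac1K+\varepsilon\sqrt{\frac{\rho S}K}\le\frac12+\frac18.$$

Averaging over the other coordinates and substituting into (11), we obtain

$$\mathrm{BRegret}\ge\frac{d_0\rho p_1\varepsilon ST}8=\frac{p_1}{256}\min\left\{d_0mS,\ d_0\sqrt{mTKS/2}\right\}.$$

Since $d_0m\ge\bar n/2$ and $p_1\ge p_M/2$, this is at least $2^{-10}\Psi$. ∎

## Appendix D: On Extension to the Multiple Items Case

Suppose that several items consume nonnegative amounts of shared resources, and that the seller chooses among $K$ price vectors $\boldsymbol p_k$. The seller observes the demand vector. Unlike Shimizu et al., we allow the seller to turn demand away even when resources remain, so a planner also chooses the quantities served.

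Assume one of the following.

- (a) Given $\theta$, the items' demands are independent, and the demand vector lies in $\mathcal X=\prod_i[0,\bar d_i]$.
- (b) The demand vector has an arbitrary distribution on a known set $\mathcal X$ of $J$ points.

Let $r=\max_k\max_{\boldsymbol d\in\mathcal X}\boldsymbol p_k\cdot\boldsymbol d$. In case (a), the shock consists of one uniform variable per item, mapped through that item's quantile function. In case (b), we use correlated sampling (Kleinberg and Tardos, 2002). The shock is an i.i.d. uniform sequence in $[J]\times(0,1)$. The demand is the point $j$ from the first pair $(j,v)$ with $v<g_{t,k,j}(\theta)$, where $g_{t,k,j}(\theta)$ is the probability of that point.

TS-coupled runs as before with these shocks. It serves the coordinatewise minimum of the real demand and the virtual sales.

**Theorem 3.** *For every prior and planner, $\mathrm{BRegret}^\sigma$ is at most $22\,rT\sqrt{KS}$ in case (a), and at most $22\,rT\sqrt{JKS}$ in case (b).*

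*Proof.* Real consumption never exceeds virtual consumption, so the policy is feasible. Identity (6) and Lemma 1(i) hold for the new shocks by the same proof. In each period, virtual revenue exceeds real revenue by at most $\sum_ip_{ik}(D'_i-D_i)^+\le r$. By (6), we may compute the expectation of this bound as if both demands used the true shock.

We apply Lemma 4 with $A_s=\{k(t;s)=k\}$, taking $h$ to be the planner's probability of choosing $k$ in period $t$. Put $\bar h_{t,k}=\mathbb E\,h(\theta)=\mathbb P(A_s)$, so that $\sum_k\bar h_{t,k}\le1$.

In case (a), split each item's demand into levels $u\in[0,\bar d_i]$, as in Lemma 1(ii). Every level has $M\le2S\bar h_{t,k}$. The total loss is thus at most

$$15r\sum_{t,k}\sqrt{2S\bar h_{t,k}}\le22\,rT\sqrt{KS}.$$

In case (b), the two demands agree whenever the first pair accepted by either parameter is accepted by both. They therefore differ with probability at most $\sum_j|g_{t,k,j}(\theta_s)-g_{t,k,j}(\theta)|$. Apply Lemma 4 to the indicator of each point $j$. The $TKJ$ resulting values of $M$ sum to at most $2ST$. By the Cauchy–Schwarz inequality, the total loss is at most

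$$15r\sqrt{TKJ\cdot2ST}\le22\,rT\sqrt{JKS}.\qquad∎$$
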